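# A Short Convergence Proof for FAFedZO, with a Correction of Its Main Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** FAFedZO, proposed by Lu, Gao, Zhang and Xu, is a federated learning algorithm that combines two-point gradient estimates, momentum-based variance reduction and a shared adaptive matrix. We show that its main convergence theorem is false as printed, already in dimension one, so the literal statement has no proof. We then give a short, self-contained proof of a corrected theorem with the same assumptions, the same chain of inequalities and the same numerical constants. Three quantities change: the objective is smoothed, the variance of the estimator replaces its squared bias, and the step size accounts for the Lipschitz constant of the estimator. Counterexamples show that none of these changes can be undone. The proof uses no Lyapunov function. It measures all errors in one weighted norm and shows that their total is at most half the size of the update directions, plus noise.

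**Keywords:** federated learning; zero-order optimization; adaptive methods; convergence; counterexample

## 1. Introduction

Federated learning lets many devices train one model while their data remain local [1]. In applications such as black-box attacks, a device can evaluate its loss but cannot differentiate it, and must estimate gradients from function values [2]. These estimates are noisy, which makes variance reduction and adaptive learning rates attractive. The FAFedZO algorithm of Lu, Gao, Zhang and Xu [3] uses both.

Theorem 1 of [3] gives an explicit bound on the average gradient norm of FAFedZO. Its proof takes seven lemmas and a Lyapunov function. However, the bound cannot hold. For a homogeneous problem started at a minimizer, it tends to zero with the smoothing radius, although sampling noise still moves the iterates. A simpler proof therefore has to begin by correcting the statement.

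**Contributions**

- We disprove Theorem 1 of [3] as printed, and correct it by replacing three quantities. The corrected theorem covers all dimensions, numbers of devices, communication periods and batch sizes. It yields the complexities announced in [3], up to logarithmic factors.
- We prove it from elementary properties of the estimator, one descent inequality and one error bound. No lemma of [3] and no earlier convergence theorem is used.
- We show that each replacement is needed, even when the other two are made.

Section 2 reviews earlier work, and Section 3 describes the problem and the algorithm. Section 4 states the theorem, and Section 5 gives the counterexamples. Section 6 compares the proofs, and Section 7 concludes. The proof of the theorem is in Appendix A.

## 2. Related Work

**Federated Learning**

FedAvg [1] alternates local steps with averaging. Bounding the drift of a device by its steps since the last averaging is standard; see [4]. The momentum estimator of FAFedZO is STORM [5], and our treatment of its mean error, including the division by the step size, follows that paper. STEM [6] combines STORM with local steps. Cheng et al. [7] remove the bounded-heterogeneity assumption for a different method, in which the server momentum is frozen during each round and there is no adaptive matrix. We borrow the idea of closing a loop of inequalities between weighted sequence norms from the small-gain analysis of distributed optimization in [8].

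**Zero-order Optimization**

The spherical estimator is unbiased for a smoothed objective [9], and the second-moment bound that we rederive is from [10]. STORM was combined with zero-order estimates in the centralized setting in [11,12]. FedZO [2] uses such estimates in federated learning. Dang and Li [13] study independent sample–direction pairs for projected federated methods on nonsmooth problems.

**Adaptive Methods**

The adaptive matrix is modeled on Adam [14]. SUPER-ADAM [15] combines such matrices with STORM and measures progress by step length together with estimation error. FAFED [16] brings this to federated learning. Our passage from that measure to the gradient norm follows these two papers. FAFEDZO's closest predecessor is FAFED, which is the same iteration with stochastic gradients. The only earlier analysis of FAFedZO known to us is that of [3], which follows the scheme of [6,16].

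## 3. Problem Formulation and Algorithm Design

### 3.1. Federated Optimization Problem Formulation

A server and $Q$ devices minimize

$$f(\Xi)=\frac1Q\sum_{i=1}^Q f_i(\Xi),\qquad f_i(\Xi)=\mathbb E_{\vartheta\sim D_i}F_i(\Xi,\vartheta),\qquad \Xi\in\mathbb R^d. \tag{1}$$

Fix a radius $\mu>0$. Let $f_i^\mu(\Xi)$ and $f^\mu(\Xi)$ be the averages of $f_i$ and $f$ over the ball of radius $\mu$ centered at $\Xi$. A bar denotes an average over devices.

### 3.2. Algorithm Design of FAFedZO

At iteration $t$, device $i$ draws $b$ samples $\vartheta_k\sim D_i$ and $b$ directions $v_k$ uniform on the unit sphere. All draws are fresh and independent. They define

$$\hat g_{t,i}(\Xi)=\frac1b\sum_{k=1}^b\frac{d\,v_k}{\mu}\big(F_i(\Xi+\mu v_k,\vartheta_k)-F_i(\Xi,\vartheta_k)\big). \tag{2}$$

At $t=0$ the batch size is $B$ instead of $b$. Squares and square roots of vectors are taken coordinatewise.

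**Algorithm 1 (FAFedZO [3]).** The inputs are a period $p$, step sizes $\eta_t$, weights $\chi_t,\varrho\in(0,1)$, a number $\rho>0$ and a common starting point $\Xi_{0,i}=\bar\Xi_0$. For $t=0,\dots,T-1$:

1. If $t=0$, set $n_{0,i}=\hat g_{0,i}(\bar\Xi_0)$ and $\iota_{0,i}=\hat g_{0,i}(\bar\Xi_0)^2$. Otherwise set
$$n_{t,i}=\hat g_{t,i}(\Xi_{t,i})+(1-\chi_t)\big(n_{t-1,i}-\hat g_{t,i}(\Xi_{t-1,i})\big),\qquad \iota_{t,i}=\varrho\,\iota_{t-1,i}+(1-\varrho)\hat g_{t,i}(\Xi_{t,i})^2.$$
2. If $p\mid t$, overwrite every $n_{t,i}$ by $\bar n_t$ and every $\iota_{t,i}$ by $\bar\iota_t$. Set $K_t=\operatorname{diag}(\sqrt{\bar\iota_t}+\rho)$ and $\Xi_{t+1,i}=\bar\Xi_t-\eta_tK_t^{-1}\bar n_t$.
3. If $p\nmid t$, set $K_t=K_{t-1}$ and $\Xi_{t+1,i}=\Xi_{t,i}-\eta_tK_t^{-1}n_{t,i}$.

The output is drawn uniformly from $\bar\Xi_1,\dots,\bar\Xi_T$.

We have dropped the lines of the listing in [3] that do not affect $\bar\Xi_t$. That listing omits $K_0^{-1}$ from the first step, but the proof in [3] uses it, and so do we. Counterexample (a) below applies to both readings.

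## 4. Convergence Analysis of FAFedZO Method

The following conditions are required for all devices $i,j$ and all $\Xi$.

**Assumption 1.** *$f(\Xi)\ge f^*>-\infty$.*

**Assumption 2.** *The functions $F_i(\cdot,\vartheta)$, $f_i$ and $f$ have $L$-Lipschitz gradients.*

**Assumption 3.** *$\mathbb E\nabla F_i(\Xi,\vartheta)=\nabla f_i(\Xi)$ and $\mathbb E\|\nabla F_i(\Xi,\vartheta)-\nabla f_i(\Xi)\|^2\le\sigma_g^2$.*

**Assumption 4.** *$\|\nabla f_i(\Xi)-\nabla f_j(\Xi)\|\le\zeta$.*

**Assumption 5.** *$\|\nabla f_i(\Xi)\|\le G$.*

These are Assumptions 1–4, 6 and 8 of [3]. Its other two assumptions, a bound on $\|\nabla f_i-\nabla f\|$ and $K_t\succeq\rho I$, follow automatically.

We write the printed and the corrected theorem in one form. For $\Lambda>0$, consider the schedule

$$a_t=\max\{(12p)^3,\ t+\tfrac32\}^{-1/3},\qquad \eta_t=\frac{\rho a_t}{\Lambda},\qquad \chi_{t+1}=\Big(30+\frac1{12p}\Big)a_t^2. \tag{3}$$

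For $\Lambda=L$ this is the schedule of [3], with its constants $\bar h$, $w_t$ and $c$ substituted. For a function $h$ and a number $\nu\ge0$, put

$$C=2d(G^2+\sigma_g^2)+\tfrac12d^2L^2\mu^2,\qquad P=5\sqrt{C+2\rho^2},$$

$$\mathcal Q_t=\frac{\|\bar\Xi_{t+1}-\bar\Xi_t\|^2}{12\eta_t^2}+\frac{\|\nabla h(\bar\Xi_t)-\bar n_t\|^2}{4\rho^2},\qquad \Delta=\mathbb E[h(\bar\Xi_0)-f^*],$$

$$R_T=\frac{12p+T^{1/3}}{\rho^2T}\Big[\Lambda\Delta+\frac{p\nu^2}{2Q}+900\Big(\frac{5\nu^2}{3}+3\zeta^2\Big)(\ln T+1)\Big].$$

The statement of interest is

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla h(\bar\Xi_t)\|\ \le\ P\sqrt{\frac1T\sum_{t=0}^{T-1}\mathbb E\mathcal Q_t}\ \le\ P\sqrt{R_T}. \tag{4}$$

Theorem 1 of [3] is exactly (4) with $(h,\Lambda,\nu)=(f,L,L\mu)$, and Section 5 disproves it. The corrected statement is as follows.

**Theorem 1.** *Let Assumptions 1–5 hold, and let $\ell=dL/\sqrt b$. For every $T\ge1$, Algorithm 1 with schedule (3) satisfies (4) with*

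$$h=f^\mu,\qquad \Lambda=\max\big\{L,\ \ell,\ \ell\sqrt{p/Q}\big\},\qquad \nu^2=\frac{C}{\min\{b,B\}}. \tag{5}$$

*Moreover, $\Delta\le\mathbb E[f(\bar\Xi_0)-f^*]+L\mu^2/2$, and*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar\Xi_t)\|\le P\sqrt{R_T}+L\mu. \tag{6}$$

**Remark 1.** If $b\ge d^2\max\{1,p/Q\}$ and $\min\{b,B\}\ge C/(L\mu)^2$, then $\Lambda=L$ and $\nu\le L\mu$. In this case the theorem of [3] holds for $f^\mu$ with its printed schedule and constants.

**Remark 2.** The notation of [3] leaves open whether directions are shared. If each batch uses a single direction, our proof applies with $b$ and $B$ replaced by $1$ in $\ell$ and $\nu$. If the devices also share that direction, replace $Q$ by $1$ in $\Lambda$ and $R_T$. In each case Jensen's inequality replaces independence when the variance of an average is bounded.

**Analysis of computational complexity and convergence speed**

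As in [3], take fixed batch sizes, $p=\lceil T^{1/3}\rceil$ and $p/Q=O(1)$. Then $\Lambda$ stays bounded and $R_T=O(T^{-2/3}\ln T)$. With $\mu=\epsilon/(2L)$, inequality (6) shows that the output has expected gradient norm at most $\epsilon$ after $\tilde O(\epsilon^{-3})$ function queries per device and $\tilde O(\epsilon^{-2})$ communication rounds. Here $\tilde O$ hides logarithms and problem constants, including $d$.

## 5. Counterexamples

**Proposition 1.** *Theorem 1 of [3] is false. Furthermore, (4) fails in general if any one of the choices in (5) is restored to its printed value: (a) $\nu=L\mu$; (b) $h=f$; (c) $\Lambda=L$.*

**Proof.** Each example satisfies Assumptions 1–5 with $L=1$ and $\zeta=f^*=0$. Examples (a) and (b) also contradict the printed theorem.

**(a) The variance.** Fix any $T,Q,p,b,B,\rho$ and $\Lambda$. Take $d=1$, $\bar\Xi_0=0$ and

$$F_i(\Xi,\vartheta)=1-\cos\Xi+\vartheta\Xi,\qquad \vartheta\sim N(0,1),$$

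so that $G=\sigma_g=1$. Let $\mu\to0$. With $\nu=L\mu$ and either $h=f$ or $h=f^\mu$, we have $\Delta=O(\mu^2)$. The right side of (4) therefore tends to $0$.

At $\Xi=0$, the $k$th summand of (2) tends to $\vartheta_k$, whatever the direction. Hence $\bar\Xi_1$ tends to a continuous, nonconstant function $X$ of the initial Gaussian samples. The term $t=1$ on the left side of (4) tends to $\mathbb E|\sin X|/T>0$. Thus (4) fails for small $\mu$.

**(b) The bias.** Fix any $\mu>0$ and take $d=p=Q=1$, so that (5) gives $\Lambda=L$. Let $F_1=f$, where

$$f(0)=0,\qquad f'(\Xi)=\min\{\mu,\max\{-\mu/2,\Xi\}\}.$$

Then $(f^\mu)'(0)=(f(\mu)-f(-\mu))/(2\mu)=\mu/16$, and $(f^\mu)'$ is $1$-Lipschitz. Treating $|\Xi|\le\mu/16$ and $|\Xi|>\mu/16$ separately gives

$$|f'(\Xi)|+|(f^\mu)'(\Xi)|\ge\mu/16\qquad\text{for all }\Xi.$$

By Theorem 1, the time average of $\mathbb E|(f^\mu)'(\bar\Xi_t)|$ tends to $0$. Therefore

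$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|f'(\bar\Xi_t)|\ge\frac{\mu}{16},$$

whereas $R_T\to0$. This also shows that the term $L\mu$ in (6) has the right order.

**(c) The step size.** Take $p=Q=b=B=1$, $\Lambda=1$ and

$$F(\Xi,\vartheta)=\sum_{j=1}^d\cos(\Xi^j+\vartheta^j),\qquad \vartheta\text{ uniform on }[0,2\pi)^d,$$

where superscripts denote coordinates. Then $f=f^\mu=0$, $G=0$ and $\sigma_g^2=d/2$. The ratio $\rho^2R_T/\nu^2$ depends only on $T$ and tends to $0$. Fix $T$ for which it is below $1/6$.

For fixed $d$, let $\mu\to0$ and $\rho\to\infty$. Then $\nu^2\to d^2$. The estimators are bounded by $d^{3/2}$, so $\rho K_t^{-1}\to I$, and the iterates converge boundedly to those of

$$\Xi_{t+1}=\Xi_t-a_tn_t,\qquad n_t=(1-\chi_t)n_{t-1}+\langle W_t,z_t\rangle W_t.$$

Here $\chi_0=1$, $W_t=\sqrt d\,v_t$ and $z_t=\nabla F(\Xi_t,\vartheta_t)-(1-\chi_t)\nabla F(\Xi_{t-1},\vartheta_t)$. Also $\rho^2\mathbb E\mathcal Q_t\to\mathbb E\|n_t\|^2/3$. To violate the second inequality of (4), it suffices to show that the limiting iteration has $\mathbb E\|n_t\|^2\ge d^2/2$ for all $t<T$ when $d$ is large.

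Given the past, the coordinates of $z_t$ are independent sinusoids with uniform phases and squared amplitudes

$$\alpha_j^2=\chi_t^2+2(1-\chi_t)\big(1-\cos(a_{t-1}n_{t-1}^j)\big).$$

They are centered, so $\mathbb E\|n_t\|^2\ge d\,\mathbb E\|z_t\|^2=\frac d2\sum_j\mathbb E\alpha_j^2$. This settles $t=0$. Since $\chi_t\le1/4$ for $t\ge1$, it remains to show that $\mathbb E\cos(a_tn_t^j)\to0$ as $d\to\infty$, for each fixed $t$ and uniformly in $j$.

Because $\alpha_j\ge\chi_t$, we have $\|z_t\|\to\infty$ in probability. Given the past and $z_t$, the coordinate $n_t^j$ is a constant plus $W_t^j\langle W_t,z_t\rangle$. This is a quadratic form in the projection of $W_t$ onto a plane, with eigenvalues $(z_t^j\pm\|z_t\|)/2$. The projection has density proportional to $(1-\|x\|^2/d)_+^{(d-4)/2}$, so it tends to a standard Gaussian in total variation. For a standard Gaussian, the characteristic function of the form at $a_t$ has modulus at most $(1+a_t^2\|z_t\|^2)^{-1/4}$. The expectation of this bound tends to $0$, as required. □

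## 6. Discussion

The longest step in [3] is its Lemma A7, which controls the disagreement between the momenta of the devices. That disagreement appears on both sides of a recursion, which is unrolled with geometric weights and nested sums and then inserted into a Lyapunov function.

Two choices remove this work. First, we apply the descent inequality to the direction of each device before averaging. It then controls the size $V$ of all the directions, including their disagreement. Every error can therefore be bounded directly by $V$, and the disagreement never has to be bounded in terms of itself. Second, we keep norms unsquared when summing over a round. Such a sum costs a factor $p$ by the triangle inequality, and the step size $a_t\le1/(12p)$ cancels that factor.

The corrections correspond to specific steps of [3]. Its equation (A11) replaces the estimator by its mean, which loses the variance. Its equation (A27) treats the estimator as $L$-Lipschitz. Its equation (A39) omits the jump of a local model to the average at a communication. We include this jump, and it is the only source of the factor $\sqrt{p/Q}$ in $\Lambda$. Proposition 1(c) shows that $\Lambda=L$ is insufficient, but we do not claim that the dependence of $\Lambda$ on $d$ or $p/Q$ is optimal.

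## 7. Conclusion

The printed convergence theorem for FAFedZO is false. It holds with the same numerical constants once the smoothed objective and the variance and Lipschitz constant of the estimator are used. The corrected theorem follows from two inequalities in one weighted norm, and it retains the announced complexities up to logarithmic factors.

## Appendix A

Throughout, $h$, $\Lambda$ and $\nu$ are as in (5). Write $h_i=f_i^\mu$ and $\xi_{t,i}=\hat g_{t,i}-\nabla h_i$. Averaging the assumptions over a ball shows that $h_i$ and $h$ are $L$-smooth and that

$$\|\nabla h_i-\nabla h\|\le\zeta,\qquad \|\nabla h-\nabla f\|\le L\mu,\qquad f^*\le h\le f+L\mu^2/2. \tag{A1}$$

**Lemma A1.** *For fixed $x,x'\in\mathbb R^d$, we have $\mathbb E\xi_{t,i}(x)=0$, $\mathbb E\|\hat g_{t,i}(x)\|^2\le C$ and $\mathbb E\|\xi_{t,i}(x)\|^2\le\nu^2$. For $t\ge1$,*

$$\mathbb E\|\xi_{t,i}(x)-\xi_{t,i}(x')\|^2\le\ell^2\|x-x'\|^2,\qquad \mathbb E\|\hat g_{t,i}(x)-\hat g_{t,i}(x')\|^2\le2\Lambda^2\|x-x'\|^2.$$

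**Proof.** The divergence theorem gives $\frac d\mu\mathbb E[f_i(x+\mu v)v]=\nabla h_i(x)$. Together with $\mathbb Ev=0$, this proves the first claim. One summand of (2) equals

$$g(x)=d\,v\int_0^1\langle\nabla F_i(x+s\mu v,\vartheta),v\rangle\,ds.$$

Thus $\|g(x)-g(x')\|\le dL\|x-x'\|$ and $\|g(x)\|\le d|\langle\nabla F_i(x,\vartheta),v\rangle|+dL\mu/2$. Since $\mathbb E[vv^\top]=I/d$, we obtain $\mathbb E\|g(x)\|^2\le C$. Averaging independent copies divides variances by the batch size and does not increase second moments. The last claim follows from $L^2+\ell^2\le2\Lambda^2$. □

The draws at iteration $t$ are independent of $\Xi_t$ and $\Xi_{t-1}$, so the lemma applies conditionally at these points. In particular, all second moments below are finite.

**The schedule.** Set $a_{-1}=a_0$. The sequence $a_t$ is nonincreasing, and $a_t^{-3}$ grows by at most $1$ per step. Hence

$$a_t\le a_0=\frac1{12p},\qquad \frac1{a_t}-\frac1{a_{t-1}}\le a_t^2\le a_t,\qquad 30a_t^2\le\chi_{t+1}\le35a_t^2\le\frac{3a_t}{p}\le\frac14. \tag{A2}$$

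Summing the second inequality gives $a_r\le\frac{13}{12}a_t$ whenever $0\le t-r\le p$. Also $A^2:=\sum_{t=0}^{T-1}a_t^3\le\ln T+1$.

**The norm.** For a tuple $z=(z_1,\dots,z_Q)$ of random vectors, put

$$|z|^2=\frac1Q\sum_i\mathbb E\|z_i\|^2,\qquad z^\circ=(z_i-\bar z)_i.$$

A single vector is identified with a constant tuple, so $|z|^2=|\bar z|^2+|z^\circ|^2$. For a sequence of tuples or numbers, put

$$\|z\|_a^2=\sum_{t=0}^{T-1}a_t|z_t|^2.$$

In sums over time, terms with negative index are zero. Since $a_t$ is nonincreasing, delaying a sequence does not increase this norm. The triangle inequality therefore gives

$$\big\|(z_{t-1}+\dots+z_{t-k})_t\big\|_a\le k\|z\|_a. \tag{A3}$$

The proof compares the directions of the devices with their errors:

$$u_{t,i}=\rho K_t^{-1}n_{t,i},\qquad e_{t,i}=n_{t,i}-\nabla h(\bar\Xi_t),\qquad V=\|u\|_a,\qquad E=\|e\|_a.$$

**Lemma A2.** $\ \frac{23}{24}V^2\le\Lambda\Delta+VE$.

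**Proof.** Since $K_t\succeq\rho I$, every device satisfies

$$\langle\nabla h(\bar\Xi_t),u_{t,i}\rangle=\langle n_{t,i}-e_{t,i},u_{t,i}\rangle\ge\|u_{t,i}\|^2-\|e_{t,i}\|\,\|u_{t,i}\|.$$

Average over $i$ and use $\bar\Xi_{t+1}=\bar\Xi_t-a_t\bar u_t/\Lambda$. Smoothness and $L\le\Lambda$ give

$$\Lambda\,\mathbb E[h(\bar\Xi_{t+1})-h(\bar\Xi_t)]\le-a_t\Big(1-\frac{a_t}2\Big)|u_t|^2+a_t|e_t||u_t|.$$

Now sum over $t<T$, using $a_t\le1/12$ and the Cauchy–Schwarz inequality. □

**Lemma A3.** $\ E\le\frac12V+N$, *where* $N=\frac\nu7\sqrt{12p/Q}+(8\nu+3\zeta)A$.

**Proof.** Put

$$y_t=\Lambda|\Xi_t^\circ|,\qquad m_t=\Lambda|\Xi_{t+1}-\Xi_t|,\qquad \delta_t=\bar n_t-\frac1Q\sum_i\nabla h_i(\Xi_{t,i}).$$

By smoothness, $|e_t|\le y_t+|n_t^\circ|+|\delta_t|$. We bound these three terms in turn.

*(1) Disagreement of the models.* The models agree at the start and immediately after each communication. So, by (A3),

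$$y_t\le\sum_{r=t-p+1}^{t-1}a_r|u_r|,\qquad\text{and hence}\qquad \|y\|_a\le\frac V{12}. \tag{A4}$$

If $p\nmid t$, then $m_t=a_t|u_t|$. If $p\mid t$, then $u_t$ is a constant tuple and $\Lambda(\Xi_{t+1}-\Xi_t)=-a_tu_t-\Lambda\Xi_t^\circ$. In both cases,

$$m_t^2=a_t^2|u_t|^2+\mathbf 1_{p\mid t}\,y_t^2. \tag{A5}$$

*(2) Disagreement of the momenta.* Let $s=p\lfloor t/p\rfloor$, so that $n_s^\circ=0$. For $s\le r<t$,

$$n_{r+1}=(1-\chi_{r+1})n_r+\big[\hat g_{r+1}(\Xi_{r+1})-\hat g_{r+1}(\Xi_r)\big]+\chi_{r+1}\hat g_{r+1}(\Xi_r).$$

By Lemma A1, the bracket has norm at most $\sqrt2\,m_r$. By Lemma A1 and (A1),

$$|\hat g_{r+1}(\Xi_r)^\circ|\le|\hat g_{r+1}(\Xi_r)-\nabla h(\bar\Xi_r)|\le\nu+\zeta+y_r.$$

Also $\sum_{r=s}^{t-1}m_r\le y_s+\sum_{r=s}^{t-1}a_r|u_r|$ by (A5). Bounding $y_s$ by (A4) and $\chi_{r+1}$ by (A2), we obtain

$$|n_t^\circ|\le\sqrt2\sum_{r=t-2p}^{t-1}a_r|u_r|+\frac3p\sum_{r=t-p}^{t-1}a_r(\nu+\zeta+y_r).$$

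Now (A3) gives

$$\|n^\circ\|_a\le\frac{\sqrt2}6V+3(\nu+\zeta)A+\frac14\|y\|_a\le0.26\,V+3(\nu+\zeta)A. \tag{A6}$$

*(3) Error of the mean momentum.* Communication preserves $\bar n_t$. Hence $\delta_{t+1}=(1-\chi_{t+1})\delta_t+\bar\omega_t$ for every $t$, where

$$\omega_t=\xi_{t+1}(\Xi_{t+1})-\xi_{t+1}(\Xi_t)+\chi_{t+1}\xi_{t+1}(\Xi_t).$$

Given the past, the entries of $\omega_t$ are independent and centered. Lemma A1 and $\Lambda\ge\ell\sqrt{p/Q}$ thus give

$$|\bar\omega_t|=\frac{|\omega_t|}{\sqrt Q}\le\frac{m_t}{\sqrt p}+35\nu a_t^2,\qquad |\delta_{t+1}|^2=(1-\chi_{t+1})^2|\delta_t|^2+|\bar\omega_t|^2.$$

By (A2), $(1-\chi_{t+1})^2\le1-\frac74\chi_{t+1}\le1-50a_t^2$, and so

$$\frac{|\delta_{t+1}|^2}{a_t}\le\frac{|\delta_t|^2}{a_{t-1}}-49a_t|\delta_t|^2+\frac{|\bar\omega_t|^2}{a_t}.$$

Sum over $t<T$, use $|\delta_0|^2\le\nu^2/Q$, and take square roots:

$$7\|\delta\|_a\le\nu\sqrt{12p/Q}+\frac1{\sqrt p}\big\|(m_t/a_t)_t\big\|_a+35\nu A.$$

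Cauchy–Schwarz in (A4) gives $y_t^2\le\frac{13}{12}(p-1)a_t\sum_{r=t-p+1}^{t-1}a_r|u_r|^2$. These windows are disjoint as $t$ ranges over the multiples of $p$. Hence (A5) yields

$$\big\|(m_t/a_t)_t\big\|_a^2\le V^2+\tfrac{13}{12}(p-1)V^2\le(1.05)^2pV^2.$$

Therefore

$$\|\delta\|_a\le0.15\,V+\frac\nu7\sqrt{12p/Q}+5\nu A. \tag{A7}$$

Adding (A4), (A6) and (A7) proves the lemma, because $\frac1{12}+0.26+0.15<\frac12$. □

**Proof of Theorem 1**

By definition, $\rho^2\mathcal Q_t=\frac1{12}\|\bar u_t\|^2+\frac14\|\bar e_t\|^2$. Apply Lemma A2 with $VE\le\frac12(V^2+E^2)$, and then Lemma A3 in the form $E^2\le\frac12V^2+2N^2$:

$$\rho^2\sum_{t=0}^{T-1}a_t\mathbb E\mathcal Q_t\le\frac{V^2}{12}+\frac{E^2}4\le\Lambda\Delta+\frac34\Big(E^2-\frac{V^2}2\Big)\le\Lambda\Delta+\frac32N^2.$$

The inequality $(x+x')^2\le\frac43x^2+4x'^2$ gives

$$\frac32N^2\le\frac{24p\nu^2}{49Q}+6(8\nu+3\zeta)^2A^2\le\frac{p\nu^2}{2Q}+(768\nu^2+108\zeta^2)(\ln T+1).$$

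Since $1/a_t\le12p+T^{1/3}$ for $t<T$, the second inequality of (4) follows.

For the first inequality, let $\kappa_t^2$ be the sum of the coordinates of the vector $\bar\iota$ that defines $K_t$, so that $\|K_t\|\le\kappa_t+\rho$. This vector is a convex combination of squared estimators with deterministic weights. Hence $\mathbb E\kappa_t^2\le C$ by Lemma A1. Smoothness, the identity $\bar n_t=K_t\bar u_t/\rho$ and Cauchy–Schwarz give

$$\|\nabla h(\bar\Xi_{t+1})\|\le a_t\|\bar u_t\|+\|\bar n_t\|+\|\bar e_t\|\le\Big(\frac{\kappa_t}\rho+\frac{13}{12}\Big)\|\bar u_t\|+\|\bar e_t\|\le\sqrt{(24\kappa_t^2+33\rho^2)\,\mathcal Q_t}.$$

Average over $0\le t<T$, take expectations, and apply Cauchy–Schwarz once more. Since $24C+33\rho^2\le P^2$, this proves the first inequality of (4). The bound on $\Delta$ and inequality (6) follow from (A1). □
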